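# Reversals of the Optimal Markov Chain and the Number of Gauss–Seidel Sweeps for the Escape Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the upwind Markov chain approximation, with grid spacing $h$, of the constant speed escape time problem on a bounded domain in $\mathbb R^n$. The optimal trajectories of the limit problem are straight, and we ask how often the optimal chain nevertheless reverses one of its coordinates. On every domain, the expected number of reversals is at most $h^{-1/6}$ times a power of $\log(1/h)$. In the plane the logarithmic factor suffices. For $n\ge3$, the exponent $1/6$ is attained under a local condition on the boundary, satisfied by every ellipsoid with a nondiagonal matrix. The same bounds hold for the number of Gauss–Seidel sweeps, started from $+\infty$, needed to solve the discrete equation to within $h^p$, for any fixed $p\geq3/2$.

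## 1 Introduction

This paper determines, up to logarithms, how often the optimally controlled chain in the upwind approximation of the escape time problem can change direction. The limit value function is the distance $d$ to the boundary of a domain $G$. The approximation $V^h$ is that of Boué and Dupuis [1], which here coincides with the scheme of Rouy and Tourin [9].

The question is suggested by two findings of Dupuis and Szpiro [5]. They prove that the discrete optimal feedback converges on regions of strong regularity. They also report, beginning with the escape time problem, that the Gauss–Seidel iteration count hardly depends on $h$. One would like to deduce the second finding from the first, since a sweep carries information along any path that is monotone in each coordinate, and the limit trajectories are straight. However, convergence does not determine the sign of a component of the feedback whose limit is zero.

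We show that such a component can change sign often enough to govern the iteration count. Let $V^{h,k}$ be the result of $k$ cycles of $2^n$ sweeps, started from $+\infty$. Put $\alpha=0$ for $n=2$ and $\alpha=1/6$ for $n\geq3$. Theorem 5.2 states that, on any bounded open set,
$$0\le V^{h,k}-V^h\le Ch^{-1}\exp\big(-ckh^{\alpha}/|\log h|^{C}\big).$$
Theorem 6.3 states that if the boundary has a twisted point (Definition 2.1), then for small $h$,
$$\max\,(V^{h,k}-V^h)\ge c\,h\,k^{-3},\qquad 1\le k\le ch^{-1/6}.$$
Both are consequences of estimates for the number of reversals.

There is a simple heuristic for the exponent. Along a characteristic orthogonal to $e_i$, the noise of the chain can make the $i$th component of the feedback behave like $\sqrt h$ times a Brownian motion. An excursion to height $\delta$ lasts for a time $\delta^2/h$ and produces about $\delta^3/h^2$ jumps parallel to $e_i$. The excursions that matter therefore have height $h^{2/3}$, and there are $h^{-1/6}$ of them. Most of our work goes into showing that no degenerate configuration produces more.

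Zhao [12] proved that one cycle solves the discrete equation for a point source, and that for general targets it gives values between $V^h$ and $d+O(h|\log h|)$. Further convergence analysis is given by Luo and Zhao [8]. Our lower bound is compatible with Zhao's estimate, because it concerns smaller tolerances. Chacon and Vladimirsky [3] identify explicit iteration bounds as the main difficulty for sweeping methods, and point out that extra sweeps can be needed near shocks. The effect found here occurs where $d$ is smooth. For tolerances such as $h^2$, the only general upper bound we know of is of order $h^{-1}$, obtained by counting all jumps. We know of no earlier unbounded lower bound for a fixed smooth domain at constant speed. Single pass algorithms [10, 11] solve the same equation and are not affected.

Several of our tools are borrowed. Comparison with translated trajectories is used in [5], and fluctuations of upwind chains are analyzed in [4]. Lemma 3.2 is a discrete form of the Hessian estimate in Evans's adjoint method [7]; see also [2]. Lemma 4.1 uses Bernstein's device.

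Section 2 relates sweeps to reversals, and Section 3 collects preliminary estimates. Section 4 controls higher differences of $V^h$ along the optimal chain. The upper and lower bounds are proved in Sections 5 and 6, and Section 7 gives examples.

We use the following notation. The Euclidean norm is $|\cdot|$, and $B_R=\mathbb Z^n\cap[-R,R]^n$. The letters $e,f,a,b$ denote directions in $\{\pm e_1,\dots,\pm e_n\}$, and $\nabla_eF(x)=F(x+e)-F(x)$. The *drift* and *variance rate* of a process are the densities of its compensator and of its predictable quadratic variation. Constants $c,C>0$ may change from line to line. From Section 3 through Lemma 5.1 they do not depend on $G$.

## 2 The Escape Time Problem and Its Approximation

Let $n\ge2$, let $G\subset\mathbb R^n$ be bounded and open, and take the running cost $|u|^2/4+1$, as in Example 1 of [5]. The following condition is needed only for the lower bound.

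**Definition 2.1** *Suppose that near $\bar y\in\partial G$ the set $G$ is one side of a $C^3$ hypersurface, so that $d$ is $C^3$ up to the boundary there. We call $\bar y$ twisted if, for some $i,j$,*
$$D_id(\bar y)=0,\qquad D_jd(\bar y)\ne0,\qquad D_iD_jd(\bar y)\ne0 .$$

Since $Dd\cdot DD_id=0$, twisted points exist only for $n\ge3$.

We work in lattice units. Let $N=1/h\geq 3$, $\Omega=\mathbb Z^n\cap NG$ and $V(x)=NV^h(hx)$. Put
$$p_e=-\nabla_eV,\qquad q_i=\max(p_{e_i},p_{-e_i},0).$$
The Dynamic Programming Equation is
$$\sum_i q_i^2=1\ \text{ on }\Omega,\qquad V=0\ \text{ off }\Omega. \tag{2.1}$$
It implies $|p_e|\le1$ everywhere and $n^{-1/2}\le V\le CN$ on $\Omega$.

A control is a predictable process $v_t$ of unit vectors. The controlled chain $X_t$ jumps by $e$ at rate $(v_t\cdot e)^+$ until it leaves $\Omega$. Its generator is $\mathcal L_v=\sum_e(v\cdot e)^+\nabla_e$. Define the *regret* $\rho(x,v)=1+\mathcal L_vV(x)$. On $\Omega$, equation (2.1) gives
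$$\rho(x,v)=\frac12\sum_i(|v_i|-q_i)^2+\sum_i\sum_{e=\pm e_i}(v\cdot e)^+(q_i-p_e)\ \ge0. \tag{2.2}$$
The optimal feedback $u(x)$ is a unit vector with $\rho(x,u(x))=0$, with ties broken arbitrarily. It is half the feedback of [5], which changes only the clock. Whenever $u\cdot e>0$ we have $u\cdot e=p_e$. Thus $V$ decreases at every jump of the optimal chain, and it equals the mean exit time. Since $\mathcal L_v$ commutes with translations,
$$\mathcal L_vp_e=-\nabla_e\rho(\cdot,v). \tag{2.3}$$

A *reversal in coordinate $i$* is a jump $\pm e_i$ which is opposite to the preceding jump parallel to $e_i$. We write $\mathcal R$ for the total number of reversals of the optimal chain.

A *sweep* with sign $\varsigma\in\{\pm1\}^n$ visits $\Omega$ in an order in which $x+\varsigma_ie_i$ precedes $x$ whenever both lie in $\Omega$. At $x$, it replaces the current value $W(x)$ by
$$\min_{|v|=1}\frac{1+\sum_e(v\cdot e)^+W(x+e)}{\sum_i|v_i|}, \tag{2.4}$$
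where $0\cdot\infty=0$. A *cycle* consists of one sweep of each sign, in a fixed order. Starting from $+\infty$ on $\Omega$ and $0$ elsewhere, let $W^k$ be the result of $k$ cycles, and put $V^{h,k}(hx)=hW^k(x)$.

**Lemma 2.2** *Let $x\in\Omega$.*

*(i) For $k\ge0$, $\ 0\le W^{k+1}(x)-V(x)\le CN\,P_x[\mathcal R\ge k]$.*

*(ii) For $k\ge1$, there is a control with at most $2^{n+1}k$ reversals in each coordinate for which $E_x\int\rho(X_t,v_t)\,dt=W^k(x)-V(x)$, the integral being taken up to the exit time.*

*Proof.* Let $w_m$ be the result of $m$ sweeps. Monotonicity gives $w_m\ge V$, and the choice $v=\varsigma_1e_1$ gives $w_m\le CN$ for $m\geq1$. In computing $w_m(x)$, formula (2.4) uses $w_m(x+e)$ if $e$ agrees with the sign of sweep $m$, and $w_{m-1}(x+e)$ otherwise. We therefore give the chain a counter $m$, which decreases by one at each disagreeing jump.

For (i), use $u$ in (2.4), and run the counter from $2^n(k+1)$ down to $2^n$. Then $(w_m-V)(X_t)$ is a submartingale. A path with fewer than $k$ reversals consists of at most $k$ coordinatewise monotone pieces. Each piece lowers the counter by less than $2^n$, since the counter cannot pass a sweep with the sign of that piece. Such a path exits before the counter reaches $2^n$, which proves (i).

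For (ii), start the counter at $2^nk$ and use the minimizers in (2.4). The mean exit time is $W^k(x)<\infty$, and the counter never vanishes inside $\Omega$. For each reversal in coordinate $i$, there is a disagreeing jump at or between the two opposite jumps. Each disagreeing jump is used at most twice for a given $i$, which gives the bound on reversals. Dynkin's formula for $V$ gives the identity. ■

## 3 Preliminary Estimates

The main result of this section is Lemma 3.4, which says that the discrete gradient is nearly constant around the optimal chain. Let $\tau_T$ be the time of jump number $\lceil14nT\rceil$. The total jump rate is at most $\sqrt n$, so under any control
$$P[\tau_T\le7T]\le Ce^{-cT}. \tag{3.1}$$

**Lemma 3.1** *If $y,y+e\in\Omega$ and $|v|=1$, then $(p_e(y)-v\cdot e)^2\le16\max(\rho(y,v),\rho(y+e,v))$.*

*Proof.* Denote the maximum by $\eta^2$, and let $e=\pm e_i$. Exchanging the endpoints if necessary, assume $v\cdot e\ge0$. By (2.2), $q_i$ is within $\sqrt2\eta$ of $v\cdot e$ at both endpoints. If $v\cdot e\le\eta$, use $|p_e(y)|\le\max(q_i(y),q_i(y+e))$. Otherwise (2.2) gives $0\le q_i(y)-p_e(y)\le\eta$. ■

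**Lemma 3.2** *Let $T\geq1$, let $R\ge1$ be an integer, and consider any control for which $X_t+B_R\subset\Omega$ when $t<\tau_T$. If $\bar\rho_t$ is the average of $\rho(\cdot,v_t)$ over $X_t+B_R$, then*
$$E\int_T^{6T}\bar\rho_t1_{t<\tau_T}\,dt\le C\Big(\frac{R^2}T+E\int\rho(X_t,v_t)\,dt\Big).$$

*Proof.* Let $\mu_j$ be the uniform probability on $B_R\cap(\mathbb Z^j\times\{0\})$, and let $\mu=\mu_1+\dots+\mu_n$. Put
$$F(x)=\sum_z\mu(z)\big(V(x+z)-V(x)\big),\qquad D(x,v)=\sum_z\mu(z)\rho(x+z,v).$$
Then $|F|\le CR$, $D\ge\bar\rho$ and $\mathcal L_vF=D-n\rho$.

Let $g(z)=V(x+z)+v\cdot z$. Summing Lemma 3.1 along lines parallel to $e_j$ gives $|\mu_j(g)-\mu_{j-1}(g)|\le CR\sqrt D$. By symmetry, $F=\sum_j(\mu_j(g)-\mu_0(g))$, so $|F|\le CR\sqrt D$.

Choose $\zeta:[0,7T]\to[0,1]$ vanishing at the endpoints, equal to one on $[T,6T]$, and with $|\zeta'|\le1/T$. The drift of $\zeta^2F(X_t)$ is at least $\frac12\zeta^2D-n\rho-CR^2/T^2$. Now integrate up to $7T\wedge\tau_T$ and use (3.1). ■

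**Lemma 3.3** *Let $K,L\ge1$, $o\in\mathbb R^n$ and $y\in\Omega$, with $|y-o|\ge L$ and $V(y)\ge L$. Suppose that*
$$V(z)+|z-o|\ge V(y)+|y-o|-K$$
*for all lattice points $z$ with $|z-y|\le L/4$. Then $p_e(y)\ge\nu\cdot e-C\sqrt{K/L}$ for all $e$, where $\nu=(y-o)/|y-o|$.*

*Proof.* We may assume that $L$ is large. Put $T=L/(100n)$, and run the optimal chain from $y$ until $\tau=7T\wedge\tau_T$. Let $\Delta=X_\tau-y$, let $\Delta^\perp$ be its component orthogonal to $\nu$, and let $I=E\int_0^\tau|u-\nu|^2dt$. The hypothesis gives
$$E\tau=V(y)-EV(X_\tau)\le K+E\,\nu\cdot\Delta+E|\Delta^\perp|^2/L.$$
Here $E\tau-E\,\nu\cdot\Delta=I/2$ and $E|\Delta^\perp|^2\le14TI+CT$. Hence $I\le CK$.

By (2.3), $p_e(X_{t\wedge\tau})$ is a supermartingale. For $t\le 6T$, Lemma 3.1 therefore yields
$$p_e(y)\ge\nu\cdot e-E\Big[\big(|u-\nu|+4\sqrt{\rho(X_t+e,u)}\big)1_{t<\tau}\Big]-Ce^{-cT},$$
where $u=u(X_t)$. Average over $t\in[T,6T]$, and apply Lemma 3.2 with $R=1$. ■

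**Lemma 3.4** *Let $T$ be large, and start the optimal chain at $x$ with $V(x)\ge20nT$. Let $\nu$ be the direction of $X_T-x$ (arbitrary if $X_T=x$). With probability at least $1-T^{-10}$, we have $\tau_T>7T$, $V(X_T)\le V(x)-T/2$, and, for all $t\in[T,7T]$,*
$$|p_e(y)-\nu\cdot e|\le T^{-1/2}\log T\qquad\text{for all } e\text{ and all } y\in X_t+B_{\log T}. \tag{3.2}$$

*Proof.* We first recall the point source bound (compare [12])
$$V(z)-V(y)\le|z-y|+C\log(2+|z-y|). \tag{3.3}$$
Let $\Phi(z)=|z-y|+C_1\log(1+|z-y|)$. For suitable $C_1$ and $R_0$, Taylor's formula gives $\mathcal L_v\Phi(z)<-1$ if $|z-y|\ge R_0$ and $v$ points to $y$. By (2.2), the maximum of $V-\Phi$ is attained off $\Omega$ or within distance $R_0$ of $y$. This proves (3.3).

The first two assertions fail with exponentially small probability, by (3.1) and because $V(X_t)+t$ is, until exit, a martingale with bounded jumps and rates.

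For a unit vector $v$ and $s\in\{0,T\}$, let
$$Z_t=V(X_s)-V(X_t)-v\cdot(X_t-X_s),\qquad t\geq s.$$
Its jumps are $(u-v)\cdot e$, its drift is $\frac12|u-v|^2$, and its variance rate is at most $|u-v|^2$. Thus $e^{-Z/4}$ is a supermartingale. Take a union bound over the $CT^n$ possible directions of $X_t-X_s$. Outside an event of probability $T^{-11}$, we obtain
$$V(X_s)-V(X_t)\ge|X_t-X_s|-C\log T,\qquad s\in\{0,T\},\quad s\le t\le7T. \tag{3.4}$$

Let $t\in[T,7T]$. By (3.3), $|X_t-x|\ge T/3$. Adding two instances of (3.4) and using (3.3) gives
$$|X_T-x|+|X_t-X_T|\le|X_t-x|+C\log T.$$
Hence the direction of $X_t-x$ is within $C\sqrt{\log T/T}$ of $\nu$. By (3.3) and (3.4), Lemma 3.3 applies at every point of $X_t+B_{1+\log T}$, with $o=x$, $L=T/4$ and $K=C\log T$. Applying it to $p_e(y)$ and to $p_{-e}(y+e)=-p_e(y)$ proves (3.2). ■

## 4 Regularity Along the Optimal Chain

We keep the setting of Lemma 3.4 and now measure time in units of $T$. We write $A\lesssim A'$ for $A\le C(\log T)^CA'$. Let $\theta$ be the first $t\in[1,6]$ at which $Tt\geq\tau_T$ or (3.2) fails, with $\theta=6$ if there is none. Pointwise statements below refer to $1\le t<\theta$.

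Call a direction $a$ *fast* if $\nu\cdot a\ge2T^{-1/2}\log T$. Call a coordinate $j$, and the directions $\pm e_j$, *slow* if neither of these directions is fast. This classification is known at time $1$. From now on $a$ and $b$ denote fast directions. Put $m_a=T\nu\cdot a\in[\sqrt T,T]$. By (3.2), the jump rates $\ell_e=T(u(X_t)\cdot e)^+$ satisfy
$$\tfrac12m_a\le\ell_a\le\tfrac32m_a,\qquad\ell_{-a}=0,\qquad\ell_f\lesssim\sqrt T\ \text{ for slow }f.$$

Define
$$Q_e=\sqrt T\,p_e,\qquad H_{ef}=T\nabla_fp_e,\qquad\partial_a=\sqrt{m_a}\,\nabla_a,$$
$$\mathcal A=\sum_e\ell_e\nabla_e,\qquad\Lambda[F]=\sum_e\ell_e\frac{(\nabla_eF)^2}{|F|+|\nabla_eF|},$$
with $0/0=0$. The rates are always those at $X_t$, so $\mathcal AF(X_t+z)$ is the drift of $F(X_t+z)$. A *slow form* is one of $Q_{e_j}$, $Q_{-e_j}$, $Q_{e_j}-Q_{-e_j}$, with $j$ slow. Slow forms are $\lesssim1$ in absolute value.

For a fixed radius $R$, taking sums and maxima over all indices and over $X_t+B_R$, put
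$$\omega=1+\sum|H_{ef}|,\quad\sigma=\max|\partial_aQ_e|,\quad\gamma=\max|\partial_a\partial_bQ_e|,\quad\kappa=\max|\partial_aH_{ef}|,$$
$$\Lambda=\sum\Lambda[H_{ef}],\qquad\Theta=\sum_{M\text{ a slow form}}\Lambda[M].$$
In a pointwise estimate, the radius in the bound may exceed that of the estimated quantity by a fixed amount. This is harmless, since the averaged bounds will hold for every fixed radius. We display radii at the one place where a term is absorbed. The definitions and (3.2) give
$$\sigma\le\omega\lesssim\sqrt T,\qquad|\nabla_f\partial_aQ_e|\le T^{-1/2}\kappa,\qquad\kappa^2\le C\omega\Lambda,\qquad\sum_e\ell_e|\nabla_eH|^2\le C\omega\Lambda. \tag{4.1}$$

Let $r(y)=T^2\rho(y,u(X_t))$ and $U=\sqrt T\,u(X_t)$. By (2.3) and (2.1),
$$\mathcal AQ_e=-T^{-1/2}\nabla_er,\qquad r=\sum_jr_j, \tag{4.2}$$
where
$$r_j=T\Big(\tfrac12\max(Q_{e_j},Q_{-e_j},0)^2+\tfrac12U_j^2-U_j^+Q_{e_j}-U_j^-Q_{-e_j}\Big).$$

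On a box of fixed radius, the oscillation of $Q_f$ and the size of $Q_f+Q_{-f}=-\nabla_{-f}Q_f$ are at most $C\omega T^{-1/2}$. Each coordinate $j$ is therefore of one of two types.

* *Regular.* For one $f=\pm e_j$, we have $Q_f>\max(Q_{-f},0)$ throughout the box. Then $r_j=w^2/2$, where $w=\sqrt T(Q_f-Q_f(X_t))$ and $|w|\le C\omega$.
* *Critical.* Otherwise $j$ is slow, and $|U_j|,|Q_{\pm e_j}|\le C\omega T^{-1/2}$ on the box.

In both cases $|r_j|\le C\omega^2$ and $|\partial_ar_j|\le C\sqrt T\,\omega\max_\pm|\partial_aQ_{\pm e_j}|$. Consequently,
$$|\mathcal AQ_e|\le CT^{-1/2}\omega^2,\qquad|\mathcal AH_{ef}|\le C\omega^2,\qquad|\mathcal A\partial_aQ_e|\le C\omega\sigma. \tag{4.3}$$
Convexity of the absolute value also gives $\mathcal A\omega\ge-C\omega^2$.

For $l=1,\dots,4$, define
$$\langle F\rangle_l=E\int_{(l+1)/2}^{(13-l)/2}F\,1_{t<\theta}\,dt.$$
Suppose that $\mathcal A\Phi\ge F-F'$ with $F,F'\ge0$, and that $|\Phi|\le T^3$ at $X_t$ and its neighbors. Dynkin's formula with a time cutoff, together with $P[\theta<6]\le T^{-10}$, gives
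$$\langle F\rangle_{l+1}\le C\langle F'+|\Phi|\rangle_l+1. \tag{4.4}$$

**Lemma 4.1** *For every fixed radius,*
$$\langle\omega^2\rangle_1+\langle\Lambda\rangle_2+\langle\sigma^4+\gamma^2+\sigma\kappa\rangle_3+\langle\omega\Theta\rangle_4\lesssim1.$$

*Proof.* The first term is bounded by Lemmas 3.1 and 3.2.

For the second, let $\psi$ be even, with $\psi(0)=0$ and $\psi''(\xi)=(|\xi|+T^{-2})^{-1}$. Then $|\psi'|\le C\log T$ on $[-T^2,T^2]$. For $F$ with values in that interval, Taylor's formula gives
$$\mathcal A\psi(F)\ge\tfrac12\Lambda[F]-C|\mathcal AF|\log T-1. \tag{4.5}$$
Take $F=H_{ef}(\cdot+z)$ and apply (4.3) and (4.4).

For the third, the function $\Phi(\xi,\eta)=\xi^2\eta^{-1/2}$ has Hessian at least $c\,\mathrm{diag}(1,\xi^2)$ on $\mathbb R\times[1,3]$. Its first order Taylor remainder is therefore at least $c((\Delta\xi)^2+\xi^2(\Delta\eta)^2)$. Substitute
$$\xi=\partial_aQ_e,\qquad\eta=2+(Q_e-\sqrt T\,\nu\cdot e)/\log T.$$
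Keep $(\Delta\xi)^2$ for all fast jumps and $\xi^2(\Delta\eta)^2$ for the jump $a$. Summing over $a$, $e$ and $X_t+B_R$, and using (4.1) and (4.3), we get
$$\mathcal A\sum\Phi\ge c\gamma_R^2+c(\log T)^{-2}\sigma_R^4-C(\log T)^C\omega\,\sigma_{R'}^2$$
for a fixed $R'>R$. By (4.1), $\sigma_{R'}\le\sigma_R+CT^{-1/2}\kappa$, so
$$\omega\sigma_{R'}^2\le2\omega\sigma_R^2+CT^{-1}\omega^2\Lambda\lesssim\omega\sigma_R^2+\Lambda.$$
Young's inequality absorbs $\omega\sigma_R^2$ into the term $\sigma_R^4$ at a cost $\lesssim\omega^2$. Since $|\Phi|\le\omega^2$, (4.4) now bounds $\langle\sigma^4+\gamma^2\rangle_3$. Moreover, (4.1) gives $\sigma\kappa\le C(\sigma^4+\omega^2+\Lambda)$.

Finally, let $M$ be a fixed translate of a slow form. We have
$$\mathcal A(\omega\psi(M))=\omega\mathcal A\psi(M)+\psi(M)\mathcal A\omega+\sum_e\ell_e\nabla_e\omega\,\nabla_e\psi(M).$$
By (4.1), (4.3) and (4.5), the first two terms are at least $\frac12\omega\Lambda[M]$ minus a quantity $\lesssim\omega^2$. In the sum, fast directions contribute $\lesssim\kappa\sigma$ in absolute value. Slow directions contribute $\lesssim\sqrt T\cdot\omega\cdot\omega T^{-1/2}=\omega^2$. Another application of (4.4) finishes the proof. ■

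Let $f_j$ be the fast direction among $\pm e_j$ if there is one, and let $f_j=e_j$ otherwise. Define
$$\beta_{ae}=-\sum_j(\partial_aQ_{f_j})\,H_{f_je}.$$
Since $\partial_aQ_f=\sqrt{m_a/T}\,H_{fa}$, this is a quadratic form in $H$ with bounded coefficients.

**Lemma 4.2** *At the point $X_t$,*

*(i) $|\mathcal A\partial_a\partial_bQ_e|\le C(\omega\gamma+\sigma\kappa+\omega\Theta)$;*

*(ii) $|\mathcal A\partial_aQ_e-\beta_{ae}|\le CT^{-1/4}\omega^3(1+\Lambda+\Theta)$.*

*Proof.* We use (4.2) and treat each $r_j$ separately.

(i) Suppose that $j$ is regular. We have
$$|w|,|\nabla_ew|\le C\omega,\quad|\partial_aw|\le\sqrt T\sigma,\quad|\nabla_e\partial_aw|\le\kappa,\quad|\partial_a\partial_bw|,|\nabla_e\partial_a\partial_bw|\le2\sqrt T\gamma.$$
The discrete product rule gives $T^{-1/2}|\nabla_e\partial_a\partial_br_j|\le C(\omega\gamma+\sigma\kappa)$.

Suppose that $j$ is critical. It suffices to bound $T^{-1/2}|\partial_a\partial_br_j(y)|$ for $y=X_t$ and $y=X_t+e$. Let $\xi=(Q_{e_j},Q_{-e_j})$. On the relevant range, $r_j$ is a function of $\xi$ with Lipschitz constant $C\sqrt T\omega$. Replacing $\xi(y+a+b)$ by $(\xi+\nabla_a\xi+\nabla_b\xi)(y)$ therefore costs at most $C\omega\gamma$. The affine part of $r_j$ then cancels. What remains is $\sqrt{Tm_am_b}$ times the mixed difference of $g(\xi)=\frac12\max(\xi_1,\xi_2,0)^2$ over a parallelogram.

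The distributional Hessian of $g$ is a diagonal matrix with entries in $[0,1]$, plus
$$\xi_1^+\,\delta_0(\xi_1-\xi_2)\,(1,-1)\otimes(1,-1).$$
Put $M_0=\xi_1-\xi_2$. Mollifying and integrating over the parallelogram bounds the mixed difference by
$$\sum_{l=1}^2|\nabla_a\xi_l||\nabla_b\xi_l|+C\omega T^{-1/2}\min(|\nabla_aM_0|,|\nabla_bM_0|)\,1_{\{|M_0|\le|\nabla_aM_0|+|\nabla_bM_0|\}}.$$
Since $|\xi|\le C\omega T^{-1/2}$ on the box, each term is at most
$$C\omega T^{-1/2}\frac{|\nabla_aM||\nabla_bM|}{|M|+|\nabla_aM|+|\nabla_bM|}$$
for a slow form $M$. After multiplication by $\sqrt{Tm_am_b}$, this is at most $C\omega\Lambda[M]$.

(ii) For a slow form $M$,
$$(\partial_aM)^2\le2(|M|+|\nabla_aM|)\Lambda[M]. \tag{4.6}$$
If $j$ is critical, then $T^{-1/2}\nabla_e\partial_ar_j$ and the $j$th term of $\beta_{ae}$ are both bounded by $C\omega\max|\partial_aQ_{\pm e_j}|$. By (4.6), this is at most $CT^{-1/4}\omega^{3/2}\Theta^{1/2}$.

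If $j$ is regular with direction $f$, then $w(X_t)=0$ gives
$$T^{-1/2}\nabla_e\partial_ar_j=(\partial_aQ_f)H_{fe}+O(T^{-1/2}\omega\kappa).$$
By (4.1), this suffices when $f=f_j$. Otherwise $j$ is slow, $f=-e_j$, and $p_f(y)=-p_{e_j}(y+f)$. Hence
$$|(\partial_aQ_f)H_{fe}-(\partial_aQ_{e_j})H_{e_je}|\le|\partial_aQ_f|\,|\nabla_fH_{e_je}|+T^{-1/2}\omega\kappa.$$
Since $Q_f(X_t)=T^{-1/2}\ell_f$, (4.6) gives $(\partial_aQ_f)^2\le2T^{-1/2}(\ell_f+\omega)\Theta$. Also $(\ell_f+\omega)|\nabla_fH|^2\le C(\omega\Lambda+\omega^3)$ by (4.1). These two bounds complete the proof. ■

## 5 Upper Bound for the Number of Reversals

The main result of this section is Theorem 5.2. It follows from the next lemma, in which we count only reversals whose two jumps both lie in the given interval. Recall that $\alpha=0$ for $n=2$ and $\alpha=1/6$ for $n\ge3$.

**Lemma 5.1** *Let $T$ be large and $V(x)\ge20nT$. With probability at least $1-(\log T)^{-2}$, the optimal chain from $x$ makes $\lesssim T^\alpha$ reversals in the unscaled time interval $[3T,4T]$.*

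We use two standard crossing estimates. Let $F$ be a scalar process with drift at least $-\varphi_t$, where $\varphi\geq0$, run up to a bounded stopping time.

* **(C1)** If $F\ge0$, then $P[\sup F\ge A]$ and the mean number of upcrossings of $[A,2A]$ are at most $A^{-1}(EF_{\rm end}+E\int\varphi)$.
* **(C2)** If $Z$ is the martingale part of $F$, started at zero, then the mean number of downcrossings of an interval of length $\eta$ is at most $\eta^{-1}(2E\sup|Z|+E\int\varphi)$.

The first follows from Doob's arguments. For the second, integrate $dZ$ over all attempted downcrossings. The result has mean zero, each completed attempt contributes at most $-\eta$ plus the integral of $\varphi$ over that attempt, and the unfinished one contributes at most $2\sup|Z|$.

*Proof of Lemma 5.1.* We use the notation and time scale of Section 4. Fix a coordinate $i$, and evaluate at $X_t$ the quantities
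$$Y=Q_{e_i},\qquad S=(\partial_aQ_{e_i})_a,\qquad\Gamma=(\partial_a\partial_bQ_{e_i})_{a,b},\qquad\beta=(\beta_{ae_i})_a.$$
Fix a radius for $\omega$ large enough for all the pointwise bounds used below.

By Lemma 4.1 and $P[\theta<6]\le T^{-10}$, there is $t_1\in[4,9/2]$ with $E(\omega+|\Gamma|)_{t_1\wedge\theta}\lesssim1$. By (4.3) and Lemmas 4.1 and 4.2(i), the negative parts of the drifts of $\omega$ and $|\Gamma|$ have expected integrals $\lesssim1$ over $[3,t_1\wedge\theta]$. Thus (C1) applies to both processes, with bound $\lesssim1/A$.

Let $\theta'$ be the first $t\in[3,4]$ at which $t\geq\theta$ or $\omega+|\Gamma|>(\log T)^{C_0}$, with $\theta'=4$ if there is none. For $C_0$ large, $P[\theta'<4]\le(\log T)^{-3}$. We work on $[3,\theta')$, where $\omega+|\Gamma|\lesssim1$.

Call a jump $+e_i$ a *turn* if the next jump parallel to $e_i$ is $-e_i$ and occurs before $\theta'$. By Markov's inequality, it suffices to show that the mean number of turns is $\lesssim T^\alpha$. There are none unless $i$ is slow, so we restrict attention to that event.

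**The planar case.** There is exactly one fast direction $a$. Put $Y'=Tp_{-e_i}(X_t)$. Its jumps and drift are $\lesssim1$ in size, and the slow jump rate is at most $|Y'|+\omega$. It follows that
$$\ell_a|\nabla_aY'|\lesssim1+|Y'|.$$
A fast jump changes $\max(-1,\min(Y',0))$ only when $|Y'|\lesssim1$. Hence the mean total variation of this truncation due to fast jumps is $\lesssim1$.

The mean number of jumps $+e_i$ made with $Tp_{e_i}\le1$ is at most one. After any other jump $+e_i$ we have $Y'<-1$. If that jump is a turn, then $Y'$ must become positive through fast jumps alone. This proves the lemma for $n=2$.

**Levels.** Now let $n\geq 3$. The jumps and drift of $Y$ are $\lesssim T^{-1/2}$ in size, and its variance rate $v_Y$ satisfies
$$\tfrac12|S|^2\le v_Y\lesssim|S|^2+T^{-1/2}. \tag{5.1}$$
Jumps $+e_i$ have rate at most $\sqrt T\,Y^+$. Just before a jump $-e_i$ we have $Y\le\omega T^{-1/2}$.

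For $\varepsilon=2^mT^{-1/4}$, $m=0,1,\dots$, put
$$s=\varepsilon^{2/3},\qquad\delta=T^{-1/6}s,\qquad\bar g=\varepsilon^2/\delta=T^{1/6}s^2.$$
Then $\bar g\ge s$, $\delta\ge T^{-1/3}$ and $\sqrt T\delta^3=\varepsilon^2$. The *level* at time $t$ is the least such $\varepsilon$ with $|S|\le\varepsilon$ and $|\Gamma|\le\bar g$. A turn is assigned the level just before its jump. All levels are $\lesssim1$, so there are $O(\log T)$ of them. We fix one and count its turns.

**Stages.** Let $\bar\beta_t$ be the value of $\beta$ at the latest time in $3+s\mathbb Z$ not exceeding $t$. The stopped process $H(X_t)$ has drift $\lesssim1$ in size, and its expected quadratic variation is $\lesssim1$ by (4.1) and Lemma 4.1. Summing over the intervals of length $s$, and using that $\beta$ is quadratic in $H$, we obtain
$$E\int_3^{\theta'}|\beta-\bar\beta|^2dt\lesssim s.$$
Write
$$S_t=S_3+Z_t+\int_3^t\bar\beta\,dt'+J_t,$$
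where $Z$ is the compensated sum of the fast jumps of $S$. The martingale part of $J$ comes from slow jumps. By (4.1), its expected quadratic variation is $\lesssim T^{-1/2}\le\varepsilon^2$. By Lemma 4.2(ii), the drift part of $J$ has expected total variation $\lesssim T^{-1/4}+\sqrt s\lesssim\varepsilon/s$.

Divide $[3,\theta')$ into successive *stages*. At the start of a stage, record $g=\max(|\Gamma|,s)$. End the stage at $\theta'$, or as soon as one of the following occurs:

1. The next time in $3+s\mathbb Z$ is reached.
2. $J$ has moved by $\varepsilon/4$ since the start of the stage.
3. $\max(|\Gamma|,s)$ leaves $(g/4,4g)$.

The mean number of stages is $\lesssim1/s$. This is clear for the first rule. For the second, either the martingale part or the drift part of $J$ moves by $\varepsilon/8$, and we use the preceding bounds and the orthogonality of martingale increments. For the third, $|\Gamma|$ crosses an interval $[2^ls,2^{l+1}s]$ with $l\ge0$. There are $O(\log T)$ possible values of $l$, and (C1) applies to each.

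Level $\varepsilon$ occurs only in stages with $g\le4\bar g$. Consider such a stage, conditionally on the past at its start. The jumps of $Z$ are at most
$$T^{-1/4}|\Gamma|\le16T^{-1/12}\varepsilon^{4/3}\le\varepsilon.$$
The total variance rate of $Z$ is at most $24g^2$. If $g\ge4s$, it is also at least $g^2/32$. The process $\hat S=S-J+J_{\rm start}$ has martingale part $Z$ and constant drift $\bar\beta$, and it stays within $\varepsilon/4$ of $S$ until the stage ends.

**Episodes.** Within the stage, an *episode* begins when $|\hat S|\le2\varepsilon$, and ends when $|\hat S|\ge3\varepsilon$ or the stage ends. The episodes contain all times of level $\varepsilon$, and $|S|\le4\varepsilon$ during them.

In each episode but the last, some component of $\hat S$ crosses one of a bounded number of fixed intervals of length $\varepsilon/(2\sqrt n)$. Each component, or its negative, has nonnegative drift. By (C2), the mean number of episodes is at most
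$$C(1+g\sqrt s/\varepsilon)\le Cg/s. \tag{5.2}$$

Each episode has conditional mean duration at most
$$C\varepsilon^2/g^2. \tag{5.3}$$
For $g<4s$, this holds because the stage has length at most $s=\varepsilon^2/s^2$. For $g\ge4s$, write $\bar\beta=|\bar\beta|\xi$ with $|\xi|=1$. During the episode, $|\hat S+3\varepsilon\xi|^2$ has drift at least $g^2/32$, and it is at most $49\varepsilon^2$ up to and including the end. This proves (5.3).

**Turns in one episode.** Put $A=\varepsilon^2/g\ge\delta/4$. By (5.1) and (5.3), the martingale part of $Y$ has mean maximal displacement $\lesssim A$ over the episode. The drift part has mean variation $\lesssim T^{-1/2}\varepsilon^2/g^2\le A$.

Between two turns made with $Y>\delta$, the process $Y$ crosses $[\delta/4,\delta]$ downward. By (C2), the mean number of these turns is $\lesssim A/\delta$.

The remaining turns are among jumps of rate at most $\sqrt T\delta\,1_{|Y|\le\delta}$. Apply Dynkin's formula to the even convex function of $Y$ with second derivative $\delta^{-1}1_{[-2\delta,2\delta]}$. Since the jumps of $Y$ are smaller than $\delta$, this gives
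$$E\int v_Y1_{|Y|\le\delta}\,dt\lesssim\delta A.$$
By (5.1), the mean number of these turns made with $|S|>\varepsilon/2$ is $\lesssim\sqrt T\delta^2A/\varepsilon^2=A/\delta$.

If instead the level is $\varepsilon$ while $|S|\le\varepsilon/2$, minimality of the level implies that $|\Gamma|>\bar g/4$, or that $\varepsilon=T^{-1/4}$ and $\bar g=s$. Either alternative forces $g\ge\bar g/16$. In such a stage, (5.3) bounds the mean number of all turns with $Y\le\delta$ in the episode by $C\sqrt T\delta\varepsilon^2/\bar g^2=C$.

An episode therefore contains on average $\lesssim A/\delta$ turns of level $\varepsilon$. By (5.2), a stage contains on average
$$\lesssim\frac gs\cdot\frac{\varepsilon^2}{g\delta}=sT^{1/6}.$$
These bounds are conditional on the past, so we may multiply by the mean number of stages. The result is $\lesssim T^{1/6}$. ■

**Theorem 5.2** *Let $G\subset\mathbb R^n$ be bounded and open. There are $c,C>0$ such that, with $K_h=h^{-\alpha}|\log h|^C$, the following hold for all $h\le1/3$, $x\in\Omega$ and $k\ge1$:*
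$$E_x\mathcal R\le CK_h,\qquad P_x[\mathcal R\ge k]\le Ch^{-1}e^{-ck/K_h},\qquad0\le V^{h,k}-V^h\le Ch^{-1}e^{-ck/K_h}.$$

*Proof.* We claim that there is an integer $K\le CN^\alpha(\log N)^C$ such that, from any $x\in\Omega$, with probability at least $1/2$, the value $V$ falls to $(1-\frac1{40n})V(x)$ or below before the $K$th reversal.

If $V(x)$ is bounded by a constant, this follows because the mean number of jumps is at most $\sqrt nV(x)$. Otherwise put $T_*=V(x)/(20n)$, and apply Lemma 5.1 with every $T=(3/4)^lT_*$ above a large constant $T_0$. The failure probabilities sum to at most $C/\log T_0$. The intervals $[3T,4T]$ and $[0,4T_0]$ cover $[0,4T_*]$. The last interval contains a bounded mean number of jumps, and each junction adds at most $n$ reversals. Lemma 3.4 gives the required decrease of $V$ by time $T_*$. This proves the claim.

Let $t_m$ be the time of reversal number $m(K+n)$. The claim, the monotonicity of $V(X_t)$ and the strong Markov property give
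$$E_x[V(X_{t_m});\,t_m<\infty]\le(1-c)^mV(x).$$
Since $V\ge n^{-1/2}$ on $\Omega$, it follows that $P_x[\mathcal R>m(K+n)]\le CN(1-c)^m$. This gives the tail bound and $E_x\mathcal R\le CK\log N$. The last assertion follows from Lemma 2.2(i). ■

## 6 Lower Bound at a Twisted Point

Assume that $\bar y$ is twisted, with indices $i,j$, and return to the original time scale. Choose $\bar x\in G$ on the normal through $\bar y$, close to $\bar y$. Then $D_id(\bar x)=0$. On a small closed ball $\mathcal B\subset G$ around $\bar x$, the function $d$ is $C^3$ and $|D_jd|,|D_iD_jd|\ge c$.

**Lemma 6.1** *For large $N$ and all lattice points $y\in N\mathcal B$,*
$$|V(y)-Nd(y/N)|\le C,\qquad|p_e(y)+e\cdot Dd(y/N)|\le CN^{-1/2}.$$

*Proof.* At the boundary point nearest to $y$, the set $NG$ has interior and exterior tangent balls of radius $r=r_0N$, with centers $o$ and $o'$. We may assume that $d\le r_0/4$ on a neighborhood of $\mathcal B$.

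The function $\Phi(z)=(1+C_1/N)(|z-o'|-r+1)$ is nonnegative on $\Omega$ and its neighbors. For $C_1$ large, it satisfies $\mathcal L_v\Phi<-1$ on $\Omega$ when $v$ points to $o'$. The maximum principle gives $V\le\Phi$ on $\Omega$, so $V(y)\le Nd(y/N)+C$.

Next let $\varphi(z)$ equal $|z-o|$ if $|z-o|\ge r/2$, and $r/4+|z-o|^2/r$ otherwise. Then $\mathcal L_v\varphi\le1+C/N$ for all unit $v$, and $\varphi\ge r$ off $\Omega$. Dynkin's formula along the optimal chain gives
$$V(z)\ge r-|z-o|-C\qquad\text{for }|z-o|\ge r/2.$$
Since $r-|y-o|=Nd(y/N)$, this proves the first assertion. It also verifies the hypothesis of Lemma 3.3 with $K=C$ and $L=cN$. Apply that lemma at $y$ with direction $e$, and at $y+e$ with direction $-e$. ■

Let $x^N$ be a lattice point nearest to $N\bar x$. The next lemma gives the cost of suppressing reversals.

**Lemma 6.2** *There are $c_1,\varepsilon_0>0$ such that the following holds for large $N$ and real $1\le k\le c_1N^{1/6}$. Any control from $x^N$ whose mean number of reversals in coordinate $i$ is at most $k$ satisfies*
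$$E\int\rho(X_t,v_t)\,dt>\varepsilon_0k^{-3}.$$

*Proof.* Suppose that the left side is at most $\varepsilon=\varepsilon_0k^{-3}$. We take $c_1,\varepsilon_0\le1$. The constants below do not depend on these two numbers, although the required size of $N$ may.

Put $R=\lceil\sqrt{\varepsilon N}\rceil$, noting that $\varepsilon N\to\infty$. Let $T=c_2N$, with $c_2$ small enough that $X_t+B_{R+3}\subset N\mathcal B$ for $t\le\tau_T$. All processes are stopped at $\tau_T$. Let $\bar\rho_t$ be the average regret over this box. By Lemma 3.2,
$$E\int_T^{6T}\bar\rho_t1_{t<\tau_T}\,dt\le C\varepsilon. \tag{6.1}$$

**Smoothing.** Choose probability weights $\eta$ on $B_R$ whose differences of order $l\le2$ are bounded by $CR^{-n-l}$. Put $\tilde p(x)=\sum_z\eta(z)p_{e_i}(x+z)$. Lemma 3.1, identity (2.3) and summation by parts give, at $X_t$,
$$|\tilde p-v_i|+R|\nabla_f\tilde p|\le C\sqrt{\bar\rho},\qquad R|\mathcal L_v\tilde p|+R^2|\mathcal L_v\nabla_f\tilde p|\le C\bar\rho. \tag{6.2}$$
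Define
$$Y=\sqrt N\,\tilde p(X_t),\qquad\tilde\omega=N\sum_f|\nabla_f\tilde p(X_t)|.$$
By (6.1) and (6.2), the drift part of $Y$ has mean variation at most $C\sqrt\varepsilon$ on $[T,6T]$. The same estimates and (3.1) give $E\tilde\omega_{t_1}\le C$ for some $t_1\in[5T,6T]$. They also bound by $C$ the mean integral over $[T,6T]$ of the negative part of the drift of $\tilde\omega$. Thus (C1) gives
$$P\Big[\sup_{[2T,4T]}\tilde\omega>A\Big]\le C/A. \tag{6.3}$$

**A change of sign.** Let $\hat Y=-\sqrt N D_id(X_t/N)$. Lemma 6.1 and $R\le2\sqrt N$ imply $|Y-\hat Y|\le C$. Also $\hat Y_0\to0$.

Put $w=-Dd(X_t/N)$. By Lemma 6.1 and $\rho(X_t,w)\ge0$,
$$\rho(X_t,v)\ge\rho(X_t,v)-\rho(X_t,w)\ge\tfrac12|v-w|^2-CN^{-1/2}|v-w|.$$
Hence $|v-w|\le C(N^{-1/2}+\sqrt\rho)$. Since $w\cdot DD_id=0$, the drift of $\hat Y$ is $O(N^{-1/2}|v-w|+N^{-3/2})$. The variation of the drift part on $[0,4T]$ is therefore at most $C+C(\int\rho)^{1/2}$. This is at most $2C$ outside an event of probability $\varepsilon$.

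Consider any sequence of such controls with $N\to\infty$. The bound on $v-w$ and Gronwall's inequality show that $X_{Nt}/N\to\bar x-tDd(\bar x)$ in probability, uniformly for $t\le 4c_2$. The martingale part of $\hat Y_{Nt}$ has jumps $O(N^{-1/2})$. Its predictable quadratic variation converges in probability to the integral along this line of
$$\sum_l|D_ld|\,(D_lD_id)^2\ge c.$$
By the martingale central limit theorem [6, Theorem 7.1.4], it converges in law to a Brownian motion run with this deterministic clock.

It follows that there is $c_0>0$, independent of the control, with the following property for large $N$. With probability at least $3c_0$, the martingale part is so positive at time $2T$ and so negative at time $4T$ that it exceeds the bounded errors above by at least one. Take $\varepsilon_0\le c_0/2$, and fix $A$ large in (6.3). Then, with probability at least $c_0$,
$$\tau_T>4T,\qquad Y_{2T}\ge1,\qquad Y_{4T}\le-1,\qquad\sup_{[2T,4T]}\tilde\omega\le A.$$

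Let $E'$ denote expectation restricted to $\{\tau_T>2T,\ Y_{2T}\ge1\}$, and put
$$\theta=4T\wedge\tau_T\wedge\inf\{t\ge2T:\tilde\omega>A\}.$$
Using $|Y|=Y+2Y^-$, we obtain
$$E'\big(|Y_\theta|-|Y_{2T}|\big)\ge2c_0-C\sqrt\varepsilon. \tag{6.4}$$

**The cost of the change of sign.** Let $\Sigma_t$ be the sign of the latest jump parallel to $e_i$, with $\Sigma=1$ before the first. Its mean number of changes is at most $2k$. Put $\delta=c_1/k\ge N^{-1/6}$.

Suppose that $\Sigma Y\le-\delta/2$. Then either $|Y-\sqrt Nv_i|\ge\delta/4$, in which case $\bar\rho\ge c\delta^2/N$ by (6.2), or $\Sigma$ changes at rate at least $\delta/(4\sqrt N)$. Therefore
$$E'\int_{2T}^\theta1_{\Sigma Y\le-\delta/2}\,dt\le C\big(N\varepsilon\delta^{-2}+k\sqrt N\delta^{-1}\big). \tag{6.5}$$

Let $\chi$ be the convex $C^1$ function with $\chi(y)=y$ for $y\ge-1$ and $\chi''=2\cdot1_{(-2,-1)}$. Then $|\chi'|\le1$, and $\Phi=\delta\chi(\Sigma Y/\delta)$ is within $3\delta$ of $|Y|$. In particular, changing $\Sigma$ changes $\Phi$ by at most $6\delta$.

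On $(2T,\theta]$, the jumps of $Y$ are at most $AN^{-1/2}\le\delta/2$. With $\Sigma$ held fixed, the drift of $\Phi$ is thus at most
$$\sqrt N|\mathcal L_v\tilde p|+C(N\delta)^{-1}1_{\Sigma Y\le-\delta/2}.$$
Combining this with (6.4) and (6.5), and using $N^{-1/2}\le\delta^3$, gives
$$2c_0\le C\big(k\delta+\sqrt\varepsilon+\varepsilon\delta^{-3}+kN^{-1/2}\delta^{-2}\big)\le C\big(2c_1+\sqrt{\varepsilon_0}+\varepsilon_0c_1^{-3}\big).$$
This is false if first $c_1$ and then $\varepsilon_0$ are chosen small enough. ■

**Theorem 6.3** *Let $G$ be bounded and open, with a twisted boundary point. There is $c>0$ such that, for all small $h$,*
$$E_{x^N}\mathcal R\ge ch^{-1/6},\qquad(V^{h,k}-V^h)(hx^N)\ge c\,h\,k^{-3}\quad\text{for }1\le k\le ch^{-1/6}.$$

*Proof.* Apply Lemma 6.2 to the optimal control, whose regret is zero, and to the control of Lemma 2.2(ii). ■

**Corollary 6.4** *Fix $p\ge3/2$, and let $k(h)$ be the least $k$ with $\max(V^{h,k}-V^h)\le h^p$. If the bounded open set $G$ has a twisted boundary point, then for small $h$,*
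$$ch^{-1/6}\le k(h)\le Ch^{-1/6}|\log h|^C.$$
*The upper bound holds for every bounded open $G$. For $n=2$ it improves to $C|\log h|^C$.*

*Proof.* The upper bounds follow from Theorem 5.2. For $k\le c'h^{-1/6}$ with $c'$ small, the error in Theorem 6.3 exceeds $h^{3/2}$. ■

## 7 Examples

**Example 1.** Let $n\ge3$ and $G=\{x:x\cdot Ax<1\}$, where $A$ is symmetric, positive definite and not diagonal. Choose $i$ with $w=Ae_i-A_{ii}e_i\ne0$. Choose a unit vector $\nu\perp e_i$ that is not parallel to $w$ and has no other zero component, and let $\Pi$ be the projection onto $\nu^\perp$.

At the boundary point with normal $\nu$, the vector $D^2d\,e_i$ is a nonzero multiple of
$$\Pi Ae_i=A_{ii}e_i+\Pi w.$$
Since $\Pi w$ is nonzero and orthogonal to $e_i$, this point is twisted. Corollary 6.4 therefore applies to every such ellipsoid. Moreover, after any fixed number of cycles, the iteration error at $hx^N$ is at least a constant times $h$. By Lemma 6.1, it is not of smaller order than the discretization error there.

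**Example 2.** If $A$ is diagonal, the same calculation shows that there is no twisted point. Nor is there one on a cube, whose faces are flat. Thus only the upper bound applies to the ball and to the escape time problems tabulated in [5]. By Example 1, an arbitrarily small rotation of a nonspherical ellipsoid can bring the lower bound into force.

We have not determined the correct logarithmic factors, or whether $hk^{-3}$ is also an upper bound for $k\le ch^{-1/6}$. The proofs use constant coefficients through (2.3), and they do not cover the general running costs of [5].
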